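\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Rav}{R_{\textnormal{av}}}
\newcommand{\Rfix}{R_{\textnormal{fix}}}
\newcommand{\Rcnt}{R_{\textnormal{cnt}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Uncomputability of the minimum data rate for stabilization of\\
linear systems with time-varying parametric uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-input discrete-time linear plants whose state matrix varies
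arbitrarily in time within given rational intervals, and ask for the smallest
data rate of a noiseless channel that permits robust stabilization.
The encoder observes the whole state, and all causal encoders and controllers
are allowed.
For a known plant, this rate is given by the unstable poles.
We prove that for uncertain plants no algorithm can compute it.
For any $0<a<b$, it is undecidable whether the minimum average rate is below
$a$ or above $b$ bits per sample, given that one of the two holds.
This is true in a fixed dimension depending on $b/a$, for plants whose poles
are unaffected by the uncertainty and which admit an unquantized deadbeat
controller.
When the alphabet is constant in time, it is undecidable whether the minimum
rate is $K$ or $2K$ bits, for each integer $K\geq1$.
In both cases the minimum, when finite, is the limit of a computable sequence
of sufficient rates. It is therefore the necessary conditions that cannot be
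made tight.
\end{abstract}

\section{Introduction}\label{sec,intro}
This paper is concerned with the amount of communication needed to stabilize
an uncertain linear system.
If the plant is known, the answer is the data rate theorem
\cite{Wong1999,Tatikonda2004,Nair2004}: the infimum of the stabilizing rates is
the logarithm of the modulus of the product of the unstable poles.
Since models are never exact, one would like a counterpart of this theorem for
plants whose parameters are known only to lie in given ranges.

Several works have pursued such a counterpart.
Sufficient rates are derived in \cite{Phat2004} for norm bounded uncertainties
and in \cite{Martins2006} for uncertain stochastic systems.
In \cite{Okano2014}, Okano and Ishii give a necessary condition and a sufficient
condition for autoregressive plants with interval coefficients, under a
structured class of encoders and controllers.
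Their conditions agree for scalar plants at a fixed rate, but not at higher
orders.
Time-varying coefficients are mentioned there as an extension and are treated
in \cite{Okano2017}, together with uncertain inputs and packet losses.
Bounds are also available for random gains \cite{Kostina2016} and for switched
systems \cite{Berger2020}, and \cite{Tomar2017} characterizes the rate needed
for set invariance of uncertain systems by an entropy.
The paper \cite{Okano2014} closes by asking for a theory that covers plants not
in autoregressive form and general causal controllers, and for tighter bounds in
higher dimensions.

Our main result is that, for time-varying interval parameters, no such general
theory can produce a computable answer.
Given any $0<a<b$, no algorithm separates the plants that can be stabilized with
fewer than $a$ bits per sample on average from those that need more than $b$.
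In particular, every computable necessary condition reports less than $0.001$
bits for some plant that needs more than $1000$.
The same is true of infinite hierarchies of such conditions.
Our second result concerns channels with a constant alphabet, for which it is
undecidable whether the minimum rate is one bit or two.
The plants that we construct have many states and inputs, and some of their
coefficients are known exactly.
We make no claim about single-input autoregressive plants, or about parameters
that are constant in time.

Undecidability is known for several neighboring problems.
These include the boundedness of products of matrices \cite{Blondel2000}, the
computation of topological entropy for piecewise affine maps \cite{Koiran2001},
and stabilization over noisy channels \cite{Boche2021}.
The difficulty there comes from marginal stability, from nonlinearity, or from
the channel.
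In our main result the plant is linear, the channel is noiseless, and a static
linear feedback would remove the state in finitely many steps for all parameter
values.
To our knowledge, uncomputability of the data rate has not been shown before in
this setting.

The proof is based on two ideas.
First, we let the instants at which the input is used play the role of the
unknowns in a Diophantine equation.
This device appears in \cite{Fijalkow2019}, where reachability with inputs in a
union of affine subspaces is shown to be undecidable; see also \cite{Bell2008}.
We need a version with a gap.
If the equation is solvable, then a certain state can be removed by acting at a
few instants.
Otherwise, that state is at a computable positive distance from all states that
can be removed by acting at $D$ instants, where $D$ is as large as we wish.

The second idea is to make the channel pay for each such instant.
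It is observed in \cite{Okano2017} that, under actuator uncertainty, large inputs
enlarge the estimation error.
In our plant every input creates a vector of new unknown numbers, which can be
cancelled only after it has been transmitted.
A potential function shows that no causal scheme avoids this cost.

We proceed as follows.
Section~\ref{sec,problem} defines the data rates, and Section~\ref{sec,var}
states the main theorem.
Its proof occupies Sections~\ref{sec,reach}--\ref{sec,suf}, which treat in turn
the reachability problem, the lower bound, and the stabilizing controller.
Constant alphabets are the subject of Section~\ref{sec,fix}.
In Section~\ref{sec,tight} we draw the consequences for computable bounds, and
Section~\ref{sec,conclusion} lists open questions.

Logarithms are to base $2$, and $\N:=\{1,2,\dots\}$.
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\dist$
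for the corresponding distance, and $\one$ for the vector of ones.

\section{Problem Formulation}\label{sec,problem}
An \emph{interval plant} is a system
\begin{align}
 X_{t+1}=F_tX_t+GU_t,\qquad X_t\in\R^n,\quad \|X_0\|\leq1,\label{plant}
\end{align}
in which $G$ is known and the entries of $F_t$ satisfy
\begin{align}
 (F_t)_{ij}\in[f_{ij}^*-\epsilon_{ij},\,f_{ij}^*+\epsilon_{ij}],\qquad
 \epsilon_{ij}\geq0.\label{box}
\end{align}
The entries vary independently of each other and arbitrarily in time.
The data $f_{ij}^*$, $\epsilon_{ij}$, and $G$ are rational, so that a plant can
be the input of an algorithm.

A \emph{scheme} consists of alphabet sizes $N_0,N_1,\ldots\in\N$, an encoder, and
a controller.
At time $t$, the encoder sends a symbol $s_t\in\{1,\dots,N_t\}$, which is an
arbitrary function of $X_0,\dots,X_t$.
The controller applies $U_t$, which is an arbitrary function of $s_0,\dots,s_t$.
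The scheme is \emph{stabilizing} if $X_t\to0$ uniformly over the initial states
and the parameters in (\ref{plant}) and (\ref{box}).
Following \cite{Okano2014}, we consider both variable and fixed rates:
\begin{align*}
 \Rav:=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\log N_t,\qquad
 \Rfix:=\inf\ \log N.
\end{align*}
The first infimum is over all stabilizing schemes, and the second is over those
with $N_t\equiv N$.

Our lower bound holds for a smaller quantity, which counts input sequences as in
\cite{Colonius2009}.
Take any causal state feedback law under which each trajectory is bounded.
Let $\calN_T\leq\infty$ be the number of different words $(U_0,\dots,U_{T-1})$
that occur in the closed loop.
We define $\Rcnt$ as the infimum of $\liminf_{T\to\infty}\frac1T\log\calN_T$ over
such laws. Then
\begin{align*}
 \Rcnt\leq\Rav\leq\Rfix.
\end{align*}
A lower bound on $\Rcnt$ also applies to prefix codes whose lengths depend on the
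state, when the rate is measured by the worst-case number of bits sent up to time
$T$.

Upper bounds will come from schemes of finite length.
A scheme for the times $0,\dots,T-1$ is called a \emph{contracting block} if it
guarantees $\|X_T\|\leq1/2$.

\begin{lem}\label{lem,block}
The rate $\Rav$ is the infimum of $\frac1T\sum_{t<T}\log N_t$, and $\Rfix$ is the
infimum of $\max_{t<T}\log N_t$, over all contracting blocks.
\end{lem}

\begin{proof}
The first $T$ steps of a stabilizing scheme form a contracting block for all
large $T$.
Conversely, a block uses finitely many inputs, so the state is uniformly bounded
during the block.
Repeat the block, scaling states and inputs by $2^{-i}$ on the times
$iT,\dots,(i+1)T-1$.
By linearity, the state converges to zero uniformly and exponentially.
For $\Rfix$, enlarge every alphabet to the largest one.
\end{proof}

Finally, we fix the undecidable problem used throughout.
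By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich1993},
there is a polynomial $Q$ with integer coefficients such that the set of $e\in\N$
for which $Q(e,\cdot)$ has an integer zero is recursively enumerable but not
decidable.
We call these $e$ \emph{solvable}.
The unsolvable $e$ are then not recursively enumerable.
Let $\nu-2$ be the number of unknowns of $Q(e,\cdot)$, fix an even $p>2\deg Q$,
and put
\begin{align*}
 P(Z)=P_e(Z_1,\dots,Z_\nu):=Q(e,Z_1-Z_\nu,\dots,Z_{\nu-2}-Z_\nu)^2
 +(Z_{\nu-1}-Z_\nu)^p.
\end{align*}
This polynomial has integer coefficients and degree $p$, and $P(Z+\one)=P(Z)$.
Hence $e$ is solvable if and only if $P$ has a zero in $\N^\nu$.
The numbers $\nu$ and $p$ are absolute constants.

\section{Minimum Data Rate: Variable Data Rate Case}\label{sec,var}
In this section, we state the main result.
It compares the minimum rate of an uncertain plant with the rate given by its
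poles.

\begin{thm}\label{th,var}
There is an algorithm which, given $L\in\N$, a rational $\lambda>1$, and
$e\in\N$, constructs an interval plant with the following properties.
\begin{itemize}
 \item[(i)] The numbers of states and inputs depend only on $L$.
 Every matrix in (\ref{box}) has the eigenvalue $\lambda$ with multiplicity $d$,
 where $d$ depends only on $L$, and its other eigenvalues are zero.
 \item[(ii)] A static linear state feedback brings every trajectory to zero in
 $d+3$ steps. Moreover, $\Rfix<\infty$.
 \item[(iii)] With $R_0:=d\log\lambda$, it holds that
 \begin{align}
  \Rav&\leq(\nu+2)R_0 &&\text{if $e$ is solvable},\label{yes}\\
  \Rav\geq\Rcnt&\geq LR_0 &&\text{if $e$ is unsolvable}.\label{no}
 \end{align}
\end{itemize}
\end{thm}

If $F_t$ were constant and known, the minimum rate would be $R_0$, whichever
matrix in (\ref{box}) was taken.
The theorem says that one cannot decide whether the uncertainty multiplies this
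rate by at most an absolute constant or by at least $L$.
By the choice of $\lambda$, the scale $R_0$ can be made arbitrarily small or
large without changing the dimension.

\begin{rem}
The gap does not depend on the details of the definitions.
The bound (\ref{yes}) is approached by periodic schemes with uniform exponential
convergence.
The bound (\ref{no}) applies to every causal law that keeps each trajectory
bounded.
\end{rem}

The proof is given in the next three sections.
The question behind it is how many times the controller has to act in order to
remove a disturbance in one particular direction.
Section~\ref{sec,reach} makes this number undecidable, and
Sections~\ref{sec,nec} and \ref{sec,suf} convert it into a data rate.

\section{Reachability with Few Actuation Instants}\label{sec,reach}
Consider a known system $x_{t+1}=Ax_t+Bu_t$ with $A$ invertible.
For a finite set $S\subset\N$, let
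\begin{align*}
 V_S:=\sum_{k\in S}A^{-k}\operatorname{Im}B,\qquad V_\emptyset:=\{0\}.
\end{align*}
Since $x_T=A^T(x_0+\sum_{k=1}^TA^{-k}Bu_{k-1})$, this is the space of initial
states that can be steered to zero by inputs at the times $k-1$, $k\in S$.
We denote the first unit vector by $v$.

\begin{lem}\label{lem,core}
Given $e,D\in\N$ and a rational $\alpha\in(0,1)$, one can compute rational
matrices $A\in\R^{d\times d}$, $B\in\R^{d\times d'}$ and a rational
$\theta\in(0,1]$ such that the following hold.
\begin{itemize}
 \item[(i)] The dimensions $d\geq2$ and $d'$ depend only on $D$.
 The matrix $A$ is upper triangular with unit diagonal,
 $\|A^{-1}\|\leq1/\alpha$, and $\|B\|\leq1$.
 There is a finite $S_0$ with $V_{S_0}=\R^d$.
 \item[(ii)] If $e$ is solvable, then $v\in V_S$ for some $S$ with $|S|\leq\nu$.
 \item[(iii)] If $e$ is unsolvable, then $\dist(v,V_S)\geq\theta$ for all $S$
 with $|S|\leq D$.
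\end{itemize}
\end{lem}

The essential point in (iii) is that $\theta$ does not depend on the size of the
elements of $S$.
This follows from a Nullstellensatz identity with uniformly bounded coefficients,
which we prove first.
For a polynomial $f$, let $|f|$ be the sum of the absolute values of its
coefficients, so that $|fg|\leq|f||g|$.
Put $\bar p:=2pD^\nu$.

\begin{lem}\label{lem,null}
Let $e$ be unsolvable, and let $S\subset\N$ satisfy $1\leq|S|\leq D$.
Then there are polynomials $f_1,\dots,f_\nu$ of degree at most $\bar p$ such that
$f_j$ vanishes on the hyperplane $Z_j=k$ for every $k\in S$, and
\begin{align*}
 \sum_jf_j\equiv1\pmod P,\qquad \sum_j|f_j|\leq(2\nu|P|+2)^{D^\nu}.
\end{align*}
\end{lem}

\begin{proof}
First, fix one point $a\in S^\nu$, and note that $|P(a)|\geq1$.
Let $a_i$ be a largest coordinate of $a$.
Put $\chi:=(Z_i/a_i)^p$ and
\begin{align*}
 \Delta_j:=P(a_1,\dots,a_{j-1},Z_j,\dots,Z_\nu)-P(a_1,\dots,a_j,Z_{j+1},\dots,Z_\nu).
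\end{align*}
Then $\sum_j\Delta_j=P-P(a)$, $|\Delta_j|\leq2|P|a_i^p$, and $|\chi|=a_i^{-p}$.
Define
\begin{align*}
 \phi_{a,j}:=-\frac{\chi\Delta_j}{P(a)}\quad(j\neq i),\qquad
 \phi_{a,i}:=1-\chi-\frac{\chi\Delta_i}{P(a)}.
\end{align*}
Each $\phi_{a,j}$ has degree at most $2p$ and vanishes on $Z_j=a_j$. Moreover,
\begin{align*}
 \sum_j\phi_{a,j}=1-\frac{\chi P}{P(a)},\qquad\sum_j|\phi_{a,j}|\leq2\nu|P|+2.
\end{align*}

Next, multiply these identities over all $a\in S^\nu$. This gives
\begin{align*}
 \sum_{\iota:\,S^\nu\to\{1,\dots,\nu\}}\ \prod_{a\in S^\nu}\phi_{a,\iota(a)}
 \equiv1\pmod P.
\end{align*}
We claim that for each map $\iota$ there is an index $j$ with
$\{a_j:\iota(a)=j\}=S$.
If not, choose for every $j$ a value $k_j\in S$ missing from this set.
Then $a=(k_1,\dots,k_\nu)$ and $j=\iota(a)$ give a contradiction.

Assign the term of $\iota$ to one such index $j$.
This term vanishes on $Z_j=k$ for all $k\in S$.
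Let $f_j$ be the sum of the terms assigned to $j$.
Each term has at most $D^\nu$ factors, and the bounds on degrees and coefficients
follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem,core}]
Let $\calF$ be the vector space of tuples $f=(f_1,\dots,f_\nu,c)$, where the
$f_j$ are real polynomials of degree at most $\bar p$, $c\in\R$, and
\begin{align}
 \sum_jf_j\equiv c\pmod P.\label{defF}
\end{align}
A rational basis of $\calF$ can be computed.
Since $P$ has degree $p$ for every $e$, the dimension $d$ of $\calF$ depends only
on $D$.
The tuples with $c=1$, one $f_j$ equal to $1$, and the others zero show that
$d\geq2$.

Let $\tau$ replace each $f_j(Z)$ by $f_j(Z+\one)$ and leave $c$ unchanged.
It maps $\calF$ to itself because $P(Z+\one)=P(Z)$, and $\tau-I$ is nilpotent.
Let $\beta f\in\R^{d'}$ list the coefficients of the restrictions
$f_j|_{Z_j=0}$, $j=1,\dots,\nu$.
We take the dual space $\calF^*$ as the state space and define
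\begin{align*}
 A:=(\tau^{-1})^*,\qquad B:=\beta^*,\qquad v(f):=c.
\end{align*}
Then $v\neq0$ and $Av=v$.
Choose a rational basis $b_1=v,b_2,\dots,b_d$ of $\calF^*$ in which $A$ is upper
triangular with unit diagonal.
Replacing $b_j$ by $\eta^{j-1}b_j$ for a small rational $\eta>0$ gives
$\|A^{-1}\|\leq1/\alpha$.
Multiplying $B$ by a positive rational gives $\|B\|\leq1$ and does not change the
spaces $V_S$.

The value of $A^{-k}Bu$ at $f$ is a fixed positive multiple of
$\langle u,\beta\tau^kf\rangle$. Therefore
\begin{align}
 f\text{ annihilates }V_S\iff
 f_j\text{ vanishes on }Z_j=k\text{ for all $j$ and all }k\in S.\label{ann}
\end{align}

(i) Take $S_0=\{1,\dots,\bar p+1\}$.
If $f$ annihilates $V_{S_0}$, then every $f_j$ is zero by (\ref{ann}) and the
degree bound.
Then $P$ divides $c$, so $c=0$.
Hence $V_{S_0}$ is the whole space.

(ii) Let $P(a)=0$ with $a\in\N^\nu$, and take $S=\{a_1,\dots,a_\nu\}$.
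If $f$ annihilates $V_S$, then $f_j(a)=0$ for all $j$.
Evaluating (\ref{defF}) at $a$ gives $v(f)=c=0$.
Hence $v\in V_S$.

(iii) Compute a rational $C\geq1$ such that
$\sum_i|b_i(f)|\leq C(|c|+\sum_j|f_j|)$ on $\calF$, and put
\begin{align*}
 \theta^{-1}:=C\bigl(1+(2\nu|P|+2)^{D^\nu}\bigr).
\end{align*}
This does not require knowing whether $e$ is solvable.
Now let $e$ be unsolvable. We may assume $S\neq\emptyset$.
By Lemma~\ref{lem,null} and (\ref{ann}), the tuple $f=(f_1,\dots,f_\nu,1)$ lies
in $\calF$ and annihilates $V_S$.
For every $x\in V_S$, we obtain $1=(v-x)(f)\leq\|v-x\|/\theta$.
\end{proof}

\section{Lower Bound on the Data Rate}\label{sec,nec}
We now define the plant of Theorem~\ref{th,var} and prove (\ref{no}).
Put $m:=2L+3$ and $D:=2m$.
Choose rationals $\alpha\in(0,1)$ and $\Gamma\geq1$ with
\begin{align}
 \alpha^{3m}\geq1/\lambda,\qquad 1+1/\Gamma\leq\lambda.\label{const}
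\end{align}
Take $A$, $B$, and $\theta$ from Lemma~\ref{lem,core}, and set
\begin{align*}
 \kappa:=\theta(1-\alpha),\qquad\Lambda:=\Gamma\kappa^{-m-1}/\alpha.
\end{align*}
The state is $X=(x,r,y,z)\in\R^d\times\R^d\times\R^d\times\R^{d'}$, and the input
is $U=(u,u')\in\R^{d'}\times\R^d$.
Consider the system
\begin{align}
 \begin{aligned}
 x_{t+1}&=Ax_t+Bu_t+\zeta_tv,\qquad\zeta_t:=\Lambda\,\xi_t^\top r_t,\\
 r_{t+1}&=y_t+u'_t,\\
 y_{t+1}&=\Xi_tz_t,\\
 z_{t+1}&=u_t,
 \end{aligned}\label{sys}
\end{align}
where the entries of $\xi_t\in\R^d$ and $\Xi_t\in\R^{d\times d'}$ are arbitrary
in $[-1,1]$.
Because $v$ is a coordinate vector, each uncertain parameter occurs in exactly one
entry of the state matrix.

The plant of Theorem~\ref{th,var} is obtained by multiplying the state matrix of
(\ref{sys}) by $\lambda$.
Dividing its state at time $t$ by $\lambda^t$ and its input by $\lambda^{t+1}$
returns us to (\ref{sys}).
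We work in these scaled variables, in which a bounded trajectory of the plant is
one with $\|X_t\|=O(\lambda^{-t})$.

The mechanism is the following.
An input $u_t$ produces $d$ unknown numbers of size $\|u_t\|$ in $y_{t+2}$.
The part of them that $u'$ does not cancel passes through $r$ and returns to $x$
in the direction $v$, with the large gain $\Lambda$.

For the rest of this section, $e$ is unsolvable.
We measure how far a state is from being removable by $j$ inputs through
\begin{align*}
 H_j(x):=\inf_{|S|\leq j}\dist(x,V_S),\qquad\Phi(x):=\prod_{j=0}^{m-1}H_j(x).
\end{align*}
Each $H_j$ is $1$-Lipschitz, and $\|x\|=H_0(x)\geq H_1(x)\geq\cdots$.
The first lemma shows that a disturbance along $v$ can raise all the small values
$H_j$ while hardly lowering the large ones.

\begin{lem}\label{lem,kick}
For every $x\in\R^d$ and $\delta>0$, there is $\zeta$ with
$|\zeta|\leq\delta\kappa^{-m}/\theta$ such that
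\begin{align*}
 H_j(x+\zeta v)\geq\max\{\alpha H_j(x),\delta\},\qquad j=0,\dots,m-1.
\end{align*}
\end{lem}

\begin{proof}
The $m+1$ intervals $(\delta\kappa^{-i},\delta\kappa^{-i-1}]$, $i=0,\dots,m$, are
disjoint.
One of them, say $(b,b/\kappa]$, contains none of the $m$ numbers $H_j(x)$.
Put $\sigma:=b/\theta$.
If $|S|,|S'|\leq m-1$, then Lemma~\ref{lem,core}(iii) gives
\begin{align*}
 \dist(x+\sigma v,V_S)+\dist(x-\sigma v,V_{S'})
 \geq\dist(2\sigma v,V_{S\cup S'})\geq2b.
\end{align*}
Taking infima, we see that one of $\zeta=\pm\sigma$ satisfies
$H_{m-1}(x+\zeta v)\geq b$.
Thus $H_j(x+\zeta v)\geq b\geq\delta$ for all $j\leq m-1$.
This settles the indices with $H_j(x)\leq b$.
For the others, $H_j(x)>b/\kappa=\sigma/(1-\alpha)$, and hence
$H_j(x+\zeta v)\geq H_j(x)-\sigma\geq\alpha H_j(x)$.
\end{proof}

The next lemma says that one input costs $\Phi$ essentially only one of its $m$
factors.

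\begin{lem}\label{lem,step}
Let $x,r\in\R^d$ and $u\in\R^{d'}$.
Put $q:=\min\{1,\Gamma\|r\|/\|u\|\}$, with $q:=1$ if $u=0$.
Then there is $\zeta$ with $|\zeta|\leq\Lambda\|r\|$ such that
\begin{align*}
 \Phi(Ax+Bu+\zeta v)\geq\lambda^{-1}q\,\Phi(x).
\end{align*}
\end{lem}

\begin{proof}
Write $h_j:=H_j(x)$ and $x':=Ax+Bu$.
We have $A^{-1}V_S=V_{S+1}$ and $A^{-1}Bu\in V_{\{1\}}$.
Together with $\|A^{-1}\|\leq1/\alpha$ and $\|B\|\leq1$, this gives
\begin{align}
 H_j(x')\geq\alpha h_j-\|u\|,\qquad H_j(x')\geq\alpha h_{j+1}.\label{two}
\end{align}
If $u=0$, then $\zeta=0$ works by (\ref{const}) and (\ref{two}).
If $u\neq0$ and $r=0$, then $q=0$ and there is nothing to prove.

Otherwise, put
\begin{align*}
 b:=\frac{\|u\|}{\alpha(1-\alpha)},\qquad
 \delta:=\frac{\Gamma\|r\|}{\alpha(1-\alpha)}.
\end{align*}
Apply Lemma~\ref{lem,kick} to $x'$ and $\delta$.
The resulting $\zeta$ satisfies
$|\zeta|\leq\delta\kappa^{-m}/\theta=\Lambda\|r\|$.
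Let $h_j^+:=H_j(x'+\zeta v)$, and let $i$ be the number of indices $j\leq m-1$
with $h_j>b$.
By the first inequality in (\ref{two}),
\begin{align*}
 h_j^+\geq\alpha(\alpha h_j-\|u\|)\geq\alpha^3h_j\qquad(j<i).
\end{align*}
If $i<m$, then $h_i\leq b$, and the second inequality in (\ref{two}) and
Lemma~\ref{lem,kick} give
\begin{align*}
 h_j^+\geq\alpha^2h_{j+1}\quad(i\leq j\leq m-2),\qquad
 h_{m-1}^+\geq\delta\geq\frac{\delta}{b}\,h_i\geq qh_i.
\end{align*}
Whether $i<m$ or $i=m$, multiplication yields
$\prod_jh_j^+\geq\alpha^{3m}q\prod_jh_j$.
The claim follows from (\ref{const}).
\end{proof}

\begin{proof}[Proof of (\ref{no})]
Fix a causal law under which every trajectory of the plant is bounded.
We may assume that all $\calN_T$ are finite.

First, we associate a closed-loop trajectory with each sequence
$\omega=(\omega_0,\omega_1,\dots)$ in $[-1,1]^d$.
Start from $x_0=v$ and $r_0=y_0=0$, $z_0=0$.
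Since $z_{t+1}=u_t$, we can choose $\Xi_{t+1}$ so that $y_{t+2}=\|u_t\|\omega_t$.
Then
\begin{align*}
 r_{t+3}=\|u_t\|\omega_t+u'_{t+2}.
\end{align*}
By the choice of $\xi_t$, the disturbance $\zeta_t$ can be given any value with
$|\zeta_t|\leq\Lambda\|r_t\|$.
Put $\zeta_0=\zeta_1=\zeta_2=0$ and $\tilde x_0:=v$.
At time $t+3$, take $\zeta_{t+3}$ from Lemma~\ref{lem,step} applied to
$\tilde x_t$, $r_{t+3}$, and $u_t$, and define
\begin{align*}
 \tilde x_{t+1}:=A\tilde x_t+Bu_t+\zeta_{t+3}v.
\end{align*}
Each of these choices uses only quantities that are already determined.
We obtain
\begin{align}
 \Phi(\tilde x_{t+1})\geq\lambda^{-1}q_t\Phi(\tilde x_t),\qquad
 q_t:=\min\Bigl\{1,\ \Gamma\Bigl\|\omega_t+\frac{u'_{t+2}}{\|u_t\|}\Bigr\|\Bigr\},
 \label{defq}
\end{align}
where $q_t:=1$ if $u_t=0$.

Since $Av=v$, induction gives $\tilde x_t=x_t+(\zeta_t+\zeta_{t+1}+\zeta_{t+2})v$.
Boundedness of the trajectory therefore implies
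$\Phi(\tilde x_T)\leq\|\tilde x_T\|^m=O(\lambda^{-mT})$, with a constant that may
depend on $\omega$.
On the other hand, $\Phi(\tilde x_0)\geq\theta^m$ by Lemma~\ref{lem,core}(iii).
By (\ref{defq}), every $\omega$ satisfies
\begin{align}
 \prod_{t<T}q_t\leq\lambda^{-(m-2)T}\label{small}
\end{align}
for all sufficiently large $T$.

Next, we show that one input word can achieve (\ref{small}) for only a few
$\omega$.
Let the $\omega_t$ be independent and uniform on $[-1,1]^d$.
Fix a word of inputs for the times $0,\dots,T+1$, and define $q_0,\dots,q_{T-1}$
from this word by (\ref{defq}).
These variables are independent, and $\Prob(q_t\leq s)\leq(s/\Gamma)^d$ for
$0\leq s<1$.
By (\ref{const}) and $d\geq2$,
\begin{align*}
 \mathbb{E}\,q_t^{-d/2}\leq1+\Gamma^{-d}\int_1^\infty s^{-2}\,ds
 =1+\Gamma^{-d}\leq\lambda^{d/2}.
\end{align*}
By Markov's inequality, the event (\ref{small}) for this word has probability at
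most $\lambda^{-d(m-3)T/2}=\lambda^{-dLT}$.

Let $\Omega_T$ be the union of these events over the $\calN_{T+2}$ words that the
law can produce.
Every $\omega$ lies in $\Omega_T$ for all large $T$, so $\Prob(\Omega_T)\to1$.
Hence $\calN_{T+2}\geq\lambda^{dLT}/2$ for large $T$, which proves
$\Rcnt\geq Ld\log\lambda$.
\end{proof}

\section{Stabilizing Controller}\label{sec,suf}
In this section, we construct a scheme for the same plant, whether or not $e$ is
solvable.
It uses a few long messages followed by a long silence.

\begin{lem}\label{lem,suf}
If $v\in V_S$, then $\Rfix<\infty$ and $\Rav\leq(d+1+d|S|)\log\lambda$.
\end{lem}

\begin{proof}
We build a contracting block of length $T$, using the scaled variables
(\ref{sys}).
Let $\eta\in(0,1)$ be an accuracy to be chosen at the end.
Constants in $O(\cdot)$ depend on the plant and on $S$, but not on $\eta$ or $T$.
A vector with $l$ entries of size $O(1)$ can be sent with error at most $\eta$ as
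one symbol of $l\log(1/\eta)+O(1)$ bits.
A hat denotes the decoded value.
Inputs that are not specified below are zero, and $N_t=1$ when nothing is sent.

\emph{Step 1.}
At time $0$, the encoder sends $x_0$.
Since $V_{S_0}=\R^d$, there are inputs $u_{k-1}$, $k\in S_0$, linear in
$\hat x_0$, which steer $\hat x_0$ to zero in the system $(A,B)$.
The controller applies them and makes no attempt to cancel $y$.
At time $T_1:=\max S_0+3$, the variables $r$, $y$, and $z$ are zero.
Because $Av=v$,
\begin{align*}
 x_{T_1}=A^{T_1}(x_0-\hat x_0)+\sigma v,\qquad\sigma:=\sum_{t<T_1}\zeta_t=O(1).
\end{align*}
The encoder can read off $\sigma$ from $x_0$ and $x_{T_1}$.

\emph{Step 2.}
At time $T_1$, the encoder sends $\sigma$.
Write $v=\sum_{k\in S}A^{-k}B\bar u_k$.
The controller applies $u_{T_1+k-1}=-\hat\sigma\bar u_k$ for $k\in S$.
Now $y_t$ can be nonzero only at the $|S|$ times $T_1+k+1$, and there it is
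$O(1)$.
At each of these times the encoder sends $y_t$, and the controller applies
$u'_t=-\hat y_t$.
Thus $\|r_t\|\leq\eta$ and $\zeta_t=O(\eta)$ throughout this step.
At time $T_2:=T_1+\max S+3$, the variables $r$, $y$, and $z$ are again zero, and
\begin{align*}
 x_{T_2}=A^{T_2-T_1}(x_{T_1}-\hat\sigma v)+O(\eta)=O(\eta).
\end{align*}

\emph{Step 3.}
Nothing is sent or applied from $T_2$ to $T$.
Since $A-I$ is nilpotent, the unscaled state at time $T$ has norm at most
$C\lambda^TT^d\eta$ for a constant $C\geq1$.

With $\eta:=(2C\lambda^TT^d)^{-1}$, the block is contracting.
It uses $(d+1+d|S|)T\log\lambda+O(\log T)$ bits in total.
We apply Lemma~\ref{lem,block} and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th,var}]
All data of the plant in Section~\ref{sec,nec} are computable from $L$,
$\lambda$, and $e$.
The dimensions $d$ and $d'$ depend only on $D=4L+6$.
In the order $(x,r,y,z)$, every admissible state matrix is upper triangular.
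Its diagonal has $d$ entries equal to $\lambda$, followed by zeros.
This proves (i).

By Lemma~\ref{lem,core}(i), the pair $(\lambda A,B)$ is controllable, so
$\lambda A+BK_0$ is nilpotent for some matrix $K_0$.
In the unscaled variables, apply $u=K_0x$ and $u'=-\lambda y$.
Then $r$ vanishes from time $1$ on, $x$ from time $d+1$, $z$ from time $d+2$, and
$y$ from time $d+3$.
Lemma~\ref{lem,suf} with $S=S_0$ gives $\Rfix<\infty$.
This proves (ii).

If $e$ is solvable, Lemmas~\ref{lem,core}(ii) and \ref{lem,suf} give
$\Rav\leq(d+1+d\nu)\log\lambda\leq(\nu+2)R_0$, which is (\ref{yes}).
The bound (\ref{no}) was proved in Section~\ref{sec,nec}.
\end{proof}

\section{Minimum Data Rate: Fixed Data Rate Case}\label{sec,fix}
The scheme of the previous section relies on occasional very large alphabets.
We now show, by a separate construction, that the minimum rate remains
uncomputable when the alphabet is constant.
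Apart from $P$, $\nu$, and $p$, the notation of
Sections~\ref{sec,reach}--\ref{sec,suf} is not used here.

\begin{thm}\label{th,fix}
There is an algorithm which, given $K,e\in\N$, constructs an interval plant whose
dimensions depend only on $K$ and for which
\begin{align*}
 \Rfix=\begin{cases}K&\text{if $e$ is solvable},\\
 2K&\text{if $e$ is unsolvable}.\end{cases}
\end{align*}
\end{thm}

With $K$ bits, the encoder will be able to describe one of two groups of signs.
Its choice will multiply a vector of bounds on the state by one of two positive
matrices.
We construct these matrices first.
They are small perturbations of the averaging matrix, a device that goes back to
\cite{Turakainen1969}.
For $w\in\R^d$, let $\mu(w)$ be the mean of the entries, and let
$J:=\one\one^\top/d$, so that $Jw=\mu(w)\one$.

\begin{lem}\label{lem,pos}
There is an absolute constant $d$ with the following property.
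Given $e$, one can compute rational $d\times d$ matrices $M_0,M_1$ with positive
entries, within any prescribed distance of $J$, such that $\mu(M_g\one)=1$ for
$g=0,1$ and the vectors $w_0:=\one$, $w_{i+1}:=M_{g_i}w_i$ satisfy the following.
\begin{itemize}
 \item[(i)] If $e$ is unsolvable, then $\mu(w_i)\geq1$ for all $i$ and all binary
 sequences $(g_i)$.
 \item[(ii)] If $e$ is solvable, then $w_i\to0$ for some periodic sequence
 $(g_i)$.
\end{itemize}
\end{lem}

\begin{proof}
Define a function $\varphi$ on binary words by
\begin{align}
 \varphi(1\,0^{a_1}\,1\,0^{a_2}\,1\cdots1\,0^{a_\nu}\,1):=P(a)^2-1,
 \qquad a\in\N^\nu,\label{word}
\end{align}
and by $\varphi:=0$ on all other words.
We claim that $\varphi(g_1\cdots g_l)=c^\top C_{g_l}\cdots C_{g_1}b$ for
computable integer matrices $C_0,C_1$ and vectors $b,c$ of a fixed size $d-1$.

To see this, take copies $O_0,\dots,O_{\nu+1}$ and $I_1,\dots,I_\nu$ of the space
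of polynomials of degree at most $2p$, and form their direct sum.
Let $C_1$ move $O_0$ to $O_1$ and $I_j$ to $O_{j+1}$ without changing the
polynomial.
For $1\leq j\leq\nu$, let $C_0$ map $O_j$ and $I_j$ to $I_j$ by the substitution
$Z_j\mapsto Z_j+1$.
Each matrix sends the remaining copies to zero.
Take $b=P^2-1$ in $O_0$, and let $c$ evaluate the copy $O_{\nu+1}$ at the origin.
This gives the claimed representation.

Write $w\in\R^d$ as $\mu\one+Yz$, where the columns of $Y$ are a rational basis of
the vectors with zero mean.
For a small rational $\eta>0$, define
\begin{align*}
 M_g:(\mu,z)\mapsto(\mu+\eta c^\top z,\ \eta C_gz+\eta\mu b).
\end{align*}
Then $\mu(M_g\one)=1$, and $M_g\to J$ as $\eta\to0$.
Eliminating $z$, we find that $\mu_i:=\mu(w_i)$ satisfies
\begin{align}
 \mu_{i+1}=\mu_i+\sum_{j=0}^{i-1}\eta^{i-j+1}\varphi(g_{j+1}\cdots g_{i-1})\,\mu_j,
 \qquad\mu_0=1.\label{murec}
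\end{align}

(i) Here $\varphi\geq0$, so $\mu_i$ is nondecreasing.

(ii) Repeat periodically the word in (\ref{word}) that belongs to a zero $a$ of
$P$, and let $l$ be its length.
Consecutive copies meet in $11$.
Hence the only subwords of the form (\ref{word}) are the copies themselves, on
which $\varphi=-1$.
The $\mu_i$ are positive because the matrices are positive, and so they are
nonincreasing by (\ref{murec}).
Each copy after the first gives an index $i$ with
$\mu_{i+1}\leq(1-\eta^{l+2})\mu_i$.
Thus $\mu_i\to0$, and the positive vectors $w_i$ tend to zero.
\end{proof}

We next define
\begin{align*}
 E_g:=M_g(I-J)+\tfrac15(6M_{1-g}-4M_g)J,\qquad g=0,1.
\end{align*}
Using $J^2=J$, one checks that
\begin{align}
 E_g+\tfrac32E_{1-g}J=M_g,\qquad
 \tfrac32(E_0+E_1)J=\tfrac35(M_0+M_1)J.\label{EM}
\end{align}
As $M_0,M_1\to J$, we have $E_g\to\frac25J$.
We take the $M_g$ so close to $J$ that their entries lie in
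$[\frac7{8d},\frac9{8d}]$, the $E_g$ have positive entries, and $\|E_0+E_1\|<1$.

The plant is a ring of $2K+3$ layers.
At each time step, each layer is computed from the preceding one as described
below.
Every occurrence of $\xi$ or $\xi'$ is a separate uncertain coefficient.
\begin{itemize}
 \item Layer $0$ holds $x\in\R^d$.
 \item Layer $1$ holds a copy of $x$ and two vectors $y^0,y^1\in\R^K$.
 Each entry of $y^g$ is $\sum_j\xi x_j$ with $|\xi|\leq3/(2d)$.
 \item Layer $2$ holds $r^g:=y^g+u^g$ and $z^g:=x$ for $g=0,1$, where
 $(u^0,u^1)$ is the input.
 \item For $k=1,\dots,K$, two further layers copy $r^g$ and update $z^g$.
 The first forms the numbers $(z^g_j\pm r^g_k)/2$.
 The second takes as the new $z_j^g$ the value
 $\xi(z^g_j+r^g_k)/2+\xi'(z^g_j-r^g_k)/2$ with $|\xi|,|\xi'|\leq1$.
 \item From the last layer, layer $0$ receives $x_i^+=\sum_{g,j}\xi z^g_j$ with
 $|\xi|\leq(E_g)_{ij}$.
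\end{itemize}
This is an interval plant.
Its state consists of $2K+3$ packets that travel around the ring without
interacting.
At each time, the input acts only on the packet in layer $1$.

Since $|a+b|+|a-b|=2\max\{|a|,|b|\}$, one trip around the ring gives
\begin{align}
 |x^+|\leq\sum_{g=0,1}E_g\max\{|x|,\|r^g\|\one\},\label{trip}
\end{align}
where absolute values, maxima, and inequalities are entrywise.
For any $x$, $r^0$, and $r^1$, the coefficients acting after layer $2$ can be
chosen so that equality holds.

\begin{proof}[Proof of Theorem~\ref{th,fix}]
We first prove sufficiency.
No input is applied to a packet until it first reaches layer $0$, where
$|x|\leq C\one$ for a known constant $C$.
Suppose that a packet is in layer $0$ with a known bound $|x|\leq w$, and put
$W:=\frac32\mu(w)$.
Then $\|y^g\|\leq W$ at the next step.
If the encoder sends the $K$ signs of $y^g$, the input
$u^g=-\frac W2\operatorname{sign}(y^g)$ gives $\|r^g\|\leq W/2$.
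Here the sign of zero is taken to be $1$.

With $2K$ bits, this can be done for both $g$.
If $w$ is a multiple of $\one$, then (\ref{trip}) gives
$|x^+|\leq\|E_0+E_1\|\,w$.
The contents of the other layers are bounded by a constant times $\mu(w)$.
Hence $\Rfix\leq2K$ for every $e$.

With $K$ bits, it can be done for one $g$, while $u^{1-g}=0$.
Suppose that $w$ is a multiple of $\one$, or the image of a positive vector under
$M_0$ or $M_1$.
Then $\frac79\mu(w)\leq w_j\leq\frac97\mu(w)$, and so $W/2\leq w_j\leq W$ for all
$j$.
By (\ref{trip}) and (\ref{EM}),
\begin{align*}
 |x^+|\leq E_gw+WE_{1-g}\one=M_gw.
\end{align*}
If $e$ is solvable, we use the sequence of Lemma~\ref{lem,pos}(ii) for each
packet. This shows that $\Rfix\leq K$.

We next prove necessity.
Fix a scheme with $N$ symbols, and follow a packet that starts in layer $0$ with
$x=\one$.
Suppose that at time $t$ it is in layer $0$ with $|x|\geq w$ for a positive
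vector $w$, and put $W:=\frac32\mu(w)$.
Once $s_0,\dots,s_t$ have been sent, there are at most $N$ candidates for the
input at time $t+1$.
The coefficients at time $t$ can then produce $y^g=W\sigma^g$ for any pair
$\sigma^0,\sigma^1\in\{-1,1\}^K$.
The inequality $\|W\sigma^g+u^g\|<W$ requires each entry of $u^g$ to be nonzero
and opposite in sign to that of $\sigma^g$.
Thus each candidate satisfies it for at most one $\sigma^g$.

If $N<4^K$, there is a pair for which no candidate satisfies the inequality for
both $g$.
Choose this pair.
Whichever symbol is sent, $\|r^{1-g}\|\geq W$ for some $g$.
Equality in (\ref{trip}) then gives $|x^+|\geq M_gw$.
If $e$ is unsolvable, Lemma~\ref{lem,pos}(i) shows that $\mu(|x|)\geq1$ after
every trip.
The scheme is not stabilizing, and therefore $\Rfix\geq2K$.

If $N<2^K$, there is a pair for which no candidate satisfies the inequality for
either $g$.
Equality in (\ref{trip}) gives $|x^+|\geq\frac32(E_0+E_1)Jw$.
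By (\ref{EM}) and $\mu(M_g\one)=1$, this vector has mean $\frac65\mu(w)$.
The state diverges, and therefore $\Rfix\geq K$ for every $e$.
\end{proof}

\begin{rem}
Unlike Theorem~\ref{th,var}, this result depends on requiring convergence.
With $K$ bits and $g_i\equiv0$, the state stays bounded for every $e$.
\end{rem}

\section{Tightness of Computable Limitations}\label{sec,tight}
We now examine how closely an algorithm can bound the minimum data rate.
In the next statement, the algorithms are required to work only on interval
plants with $\Rfix<\infty$.

\begin{cor}\label{cor,main}
Let $0<a<b$.
\begin{itemize}
 \item[(i)] No algorithm distinguishes the plants with $\Rav<a$ from those with
 $\Rav>b$, even in one fixed dimension depending on $b/a$.
 \item[(ii)] Let $C\geq1$, and let $f:\N\to[0,\infty)$ be any function.
 No algorithm returns, for each plant, a rational $\hat R$ with
 \begin{align*}
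  \Rav/C-f(n)\leq\hat R\leq C\Rav+f(n),
 \end{align*}
 where $n$ is the number of states.
 \item[(iii)] Suppose that an algorithm prints, for each plant, a finite or
 infinite list of rational lower bounds on $\Rav$.
 Then there is a plant with $b<\Rav<\infty$ for which all printed bounds are less
 than $a$.
 If it prints lower bounds on $\Rfix$ instead, then for each $K\in\N$ there is a
 plant with $\Rfix=2K$ for which no printed bound exceeds $K$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Take $L>(\nu+2)b/a$, and then a rational $\lambda$ with
$b/L<R_0<a/(\nu+2)$.
By Theorem~\ref{th,var}, such an algorithm would decide whether $e$ is solvable.

(ii) Take $L>C^2(\nu+2)$, which fixes $n$.
Then take $\lambda$ so large that $(L/C-C(\nu+2))R_0>2f(n)$.
The possible values of $\hat R$ in the two cases of Theorem~\ref{th,var} are
separated by a rational number, so $\hat R$ would again decide solvability.

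(iii) By decreasing $a$, we may assume that it is rational.
Use the plants from (i).
If the claim failed, then a bound of at least $a$ would be printed exactly when
$e$ is unsolvable.
The unsolvable $e$ would then be recursively enumerable, which is false.
The same argument with Theorem~\ref{th,fix} applies to $\Rfix$.
\end{proof}

Part (iii) covers any necessary condition that can be evaluated from the plant
data, whether it is a formula in the poles and the widths $\epsilon_{ij}$ or an
infinite sequence of convex programs.
Sufficient conditions behave differently.

\begin{prop}\label{prop,upper}
There is an algorithm which, for each interval plant, lists upper bounds on
$\Rav$ whose infimum is $\Rav$.
The list is empty if $\Rav=\infty$.
The same holds for $\Rfix$.
\end{prop}

\begin{proof}
Fix $T$ and $N_0,\dots,N_{T-1}$.
A controller for a block is a finite table of vectors $U(s_0,\dots,s_t)$.
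A contracting block exists if and only if
\begin{align*}
 \exists U\ \forall X_0\ \exists s_0\ \forall F_0\ \exists s_1\ \cdots\
 \exists s_{T-1}\ \forall F_{T-1}:\quad\|X_T\|\leq1/2,
\end{align*}
where $X_0$ and $F_t$ range as in (\ref{plant}) and (\ref{box}).
Indeed, for a given table, the truth of the part starting at $\exists s_t$ depends
only on $X_t$ and the earlier symbols.
An encoder that observes the state can therefore make the required choices.

The displayed statement is a first-order sentence over the reals with rational
coefficients, so it is decidable \cite{Tarski1951}.
We test all $T$ and all alphabet sizes, and list the rate of each block found.
Lemma~\ref{lem,block} completes the proof.
\end{proof}

\section{Conclusion}\label{sec,conclusion}
We have shown that the minimum data rate for stabilizing multi-input linear plants
with time-varying interval parameters is not computable.
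The average rate cannot be approximated within any constant factor, even if an
additive error depending on the dimension is allowed.
The fixed rate can take either of two values in the ratio $1:2$, with no algorithm
to tell which.
Sufficient rates can be improved systematically until they approach the minimum,
but in general one cannot certify that they have done so.

Tight computable limitations must therefore rely on structure in the plant, such
as the autoregressive form used in \cite{Okano2014}.
Our constructions have very large dimensions, and it remains open where
computability ends.
Natural cases to study are plants with a single input and plants in which every
coefficient is uncertain.
We also do not know whether the factor $2$ in Theorem~\ref{th,fix} can be
increased.

\end{document}
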